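\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Eu}{\mathsf{C}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\textbf{\Large On the Near-Minimaxity of the Quasi-Stationary\\ Shiryaev--Roberts Procedure for a Moving Source}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:} A source appears at an unknown time at the first of a line of sensors. It adds a known drift $\mu$ to the Brownian output of the sensor it occupies, and it jumps, unobserved, from sensor $k$ to sensor $k+1$ at rate $q_k$. The rates are known and bounded. The Shiryaev--Roberts statistic is then a diffusion with one coordinate per sensor, and we start it from a quasi-stationary distribution. If the source comes to rest at sensor $N$, we prove that this procedure is Pollak-minimax to within $o(1)$ as the mean time to false alarm $\gamma$ grows, and that the minimax delay is
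\[
\frac{2}{\mu^2}\Big\{\log\frac{\mu^2\gamma}{2}-1-\Eu+\sum_{k<N}\Big[\psi\Big(1+\frac{q_k}{\mu^2}\Big)-\log\frac{q_k}{\mu^2}\Big]\Big\}+o(1),
\]
where $\psi$ is the digamma function and $\Eu$ is Euler's constant. For rates bounded away from zero, $N$ may grow like an explicit multiple of $\log\gamma$. If delay is measured in Kullback--Leibler units, the procedure is minimax to within $o(1)$ even when the source never rests, and to that accuracy the minimax value does not depend on the motion. These results come from an exact identity: given the whole record, the likelihood ratio process of the change-point has the same law as for a motionless source.

\medskip\noindent\textbf{Keywords:} Burke property; Hidden Markov model; Quasi-stationary distribution; Quickest change-point detection; Shiryaev--Roberts procedure.}

\section{Introduction}

Quickest change-point detection asks how soon a change in an observed process can be announced when false alarms have to be rare. The benchmark problem is that of a Brownian motion which acquires a known drift $\mu\neq0$ at an unknown time. If the mean time to false alarm must be at least $\gamma$, the smallest worst-case delay in the sense of Pollak (1985) is
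\begin{equation}\label{eq:shiryaev}
\frac{2}{\mu^2}\Big\{\log\frac{\mu^2\gamma}{2}-1-\Eu\Big\}+o(1),\qquad\gamma\to\infty,
\end{equation}
where $\Eu=0.5772\ldots$ is Euler's constant. The expression goes back to Shiryaev (1963); for the lower bound see Feinberg and Shiryaev (2006) and Burnaev et al.\ (2009). It is attained by Pollak's device of starting the Shiryaev--Roberts (SR) diffusion from its quasi-stationary distribution. Polunchenko (2017a) computed that distribution with this aim, and Polunchenko (2017b) completed the proof. Optimality to within $o(1)$ is called \emph{order-three} minimaxity. For independent observations in discrete time it is due to Pollak (1985); see also Tartakovsky et al.\ (2012) and, for a variational treatment at finite $\gamma$, Tajer (2026).

This paper is about a change whose source moves along a path that is not observed. Sensors $k=1,2,\ldots$ report
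\begin{equation}\label{eq:model}
dX^k_t=\mu\ind{t>\nu,\;S_{t-\nu}=k}\,dt+dB^k_t,\qquad X_0^k=0.
\end{equation}
The $B^k$ are independent standard Brownian motions, and $\nu\in[0,\infty]$ is the unknown change-point. The position $S$ is an independent Markov chain with $S_0=1$ that jumps from $k$ to $k+1$ at a known rate $q_k\in[0,\bar q]$. The source comes to rest at $N\triangleq\inf\{k\colon q_k=0\}\le\infty$, so $N=1$ is the benchmark problem. We write $\Pr_\nu$ and $\EV_\nu$ for probability and expectation. A \emph{procedure} is a stopping time $T$ of the observed filtration $(\F_t)$, with independent randomization allowed in $\F_0$. We use two measures of delay:
\[
\J(T)\triangleq\sup_{\nu}\EV_\nu[T-\nu\mid T>\nu],\qquad
\K(T)\triangleq\sup_{\nu}\EV_\nu\Big[\frac{\mu^2}{2}\int_\nu^T\|\pi^\nu_t\|^2dt\Bigm|T>\nu\Big].
\]
Here $\pi_t^\nu(k)\triangleq\Pr_\nu(S_{t-\nu}=k\mid\F_t)$, the norm is Euclidean, and the suprema are over $\nu\ge0$ with $\Pr_\infty(T>\nu)>0$. The first measure is Pollak's. The second counts Kullback--Leibler information instead of time, as Moustakides (2004) did for Lorden's criterion; for $N=1$ it equals $\mu^2\J/2$. Let $\J^*(\gamma)$ and $\K^*(\gamma)$ be the infima over all procedures with $\EV_\infty T\ge\gamma$.

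Model~\eqref{eq:model} is a hidden Markov model. For finite ergodic hidden chains, Fuh (2004) and Fuh and Tartakovsky (2019) analyze SR-type procedures, with an information number and constants that are defined implicitly through products of random matrices. First-order optimality is known for Markov moving anomalies (Rovatsos et al., 2020) and for changes with transient phases (Zou et al., 2019). Rovatsos et al.\ (2021) solve a Lorden-type problem in which the path is chosen by an adversary. We know of no counterpart of~\eqref{eq:shiryaev} for a source whose position has to be filtered. The SR statistic is now a diffusion in $N$ dimensions, and the Sturm--Liouville analysis of the scalar case is not available.

Our aim is to supply that counterpart. Put $\theta_k\triangleq q_k/\mu^2$ and, with $\psi$ the digamma function,
\[
\delta(\theta)\triangleq\psi(1+\theta)-\log\theta,\qquad
\kappa(\theta)\triangleq\frac1{2\theta}-\delta(\theta)=\log\theta-\psi(\theta)-\frac1{2\theta}.
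\]
Both are positive, because $1/(2\theta)<\log\theta-\psi(\theta)<1/\theta$. We construct a quasi-stationary SR procedure and prove the following as $\gamma\to\infty$.
\begin{enumerate}
\item If $N<\infty$, the procedure is order-three minimax for $\J$, and $\J^*(\gamma)$ equals~\eqref{eq:shiryaev} plus $(2/\mu^2)\sum_{k<N}\delta(\theta_k)$. For $q_1,\ldots,q_{N-1}$ bounded away from zero and any fixed $\eta>0$, this holds uniformly as long as $\sum_{k<N}\kappa(\theta_k)\le(1-\eta)\log(\mu^2\gamma)$ (Theorem~\ref{thm:J}).
\item For all $N\le\infty$, and uniformly over rates in $[0,\bar q]$, the procedure is order-three minimax for $\K$, and $\K^*(\gamma)=\log(\mu^2\gamma/2)-1-\Eu+o(1)$ (Theorem~\ref{thm:K}).
\item If the source moves forever at a constant rate $q$, then $\J^*(\gamma)=\log\gamma/[q\,\kappa(q/\mu^2)]+O(\log\log\gamma)$ (Theorem~\ref{thm:endless}).
\end{enumerate}

The starting point is the Fr\'echet law that arises in Polunchenko (2017a) as the large-threshold limit of the quasi-stationary distribution. It is a case of the identity of Dufresne (1990), which O'Connell and Yor (2001) extended to a Burke-type theorem for Brownian queues in series. Their polymer partition function is, up to normalization, the likelihood ratio of~\eqref{eq:model}. The link between hidden paths and polymers is well known; see Arias-Castro et al.\ (2008), Agaskar and Lu (2015), Kim and Lamacraft (2025) and Gerbino et al.\ (2026), which deal with testing and tracking. The number $q\,\kappa(q/\mu^2)$ can also be read off the moment exponents of Janjigian (2015). The O'Connell--Yor theorem describes the data when no source is present. We derive a version that holds when the source is present, and deduce that the motion has no effect on the law of the likelihood ratio process of $\nu$ (Theorem~\ref{thm:inv}).

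Section~\ref{sec:prelim} sets up notation and tools. Section~\ref{sec:main} gives the exact results and then the asymptotic ones. Section~\ref{sec:concl} concludes, and two lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

Replacing $X_t$ by $\mu X_{t/\mu^2}$ turns the drift into $1$ and the rates into $\theta_k\le\Theta\triangleq\bar q/\mu^2$. It multiplies $\gamma$ and $\J$ by $\mu^2$ and leaves $\K$ unchanged. We therefore take $\mu=1$, except in the statements of Theorems~\ref{thm:K}--\ref{thm:endless}. An \emph{array} is a sequence $(\theta_k)\in[0,\Theta]^{\mathbb N}$. The letters $K$ and $c$ denote positive constants that depend only on $\Theta$ and may change from line to line. We extend the $X^k$ to negative times by independent driftless Brownian motions, which we include in $\F_0$.

For $s\le t$ define
\[
Z_{s,t}(j,k)\triangleq\mathsf E\Big[\exp\Big\{\int_s^t dX^{S_u}_u-\frac{t-s}2\Big\}\ind{S_t=k}\Bigm|S_s=j\Big],\qquad
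\Lambda^s_t\triangleq\sum_kZ_{s,t}(1,k).
\]
Here $\mathsf E$ averages over an independent copy of the chain, and the integral is a finite sum of increments. As matrices, $Z_{s,u}=Z_{s,t}Z_{t,u}$, and $\EV_\infty Z_{s,t}$ is the transition matrix of the chain. Each row sum of $Z_{s,t}$ is a positive continuous $\Pr_\infty$-martingale in $t$, with mean one and second moment at most $e^{t-s}$. For $0\le\nu\le t$, the density of $\Pr_\nu$ with respect to $\Pr_\infty$ on $\F_t$ is $\Lambda_t^\nu$, and $\pi^\nu_t=Z_{\nu,t}(1,\cdot)/\Lambda^\nu_t$. The innovation representation (Liptser and Shiryaev, 2001, Chapter~7) gives, for bounded $T$,
\begin{equation}\label{eq:innov}
\EV_\nu[\log\Lambda^\nu_T;\,T>\nu]=\frac12\,\EV_\nu\Big[\int_\nu^T\|\pi_t^\nu\|^2dt;\,T>\nu\Big].
\end{equation}
The \emph{truncation} of an array at $n$ replaces $S$ by $S\wedge n$. By Minkowski's inequality it changes $\Lambda_t^s$ by at most $2e^{(t-s)/2}\,\Pr(S_{t-s}>n)$ in $L^2(\Pr_\infty)$, which tends to zero as $n\to\infty$.

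Let $E$ be the set of nonnegative summable row vectors supported on $\{k\le N\}$, with the norm $|r|\triangleq\sum_k|r_k|$. The SR diffusion with headstart $r\in E$ and its stopping time are
\[
\bR^r_t\triangleq rZ_{0,t}+\int_0^tZ_{s,t}(1,\cdot)\,ds,\qquad
\St_A^r\triangleq\inf\{t\ge0\colon|\bR^r_t|\ge A\}.
\]
Its coordinates solve
\[
dR^1_t=(1-\theta_1R_t^1)\,dt+R^1_t\,dX^1_t,\qquad
dR^k_t=(\theta_{k-1}R_t^{k-1}-\theta_kR_t^k)\,dt+R_t^k\,dX_t^k,\quad k\ge2.
\]
We write $R_t\triangleq\int_0^t\Lambda_t^s\,ds$ for the sum of the coordinates when there is no headstart. Since $|\bR_t^r|-t$ is a continuous $\Pr_\infty$-martingale,
\begin{equation}\label{eq:arl}
\EV_\infty\St^r_A=(A-|r|)^+,\qquad\text{and}\qquad\EV_\infty R_T=\EV_\infty T\ \text{ for bounded }T.
\end{equation}

For $\theta>0$ and two continuous functions $X$ and $w$ on the line, define
\begin{equation}\label{eq:transform}
\tilde w(s)\triangleq\log\int_s^\infty\theta\exp\big\{X_t-X_s-(\theta+\tfrac12)(t-s)+w(t)\big\}\,dt.
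\end{equation}
This map commutes with time shifts and with adding a constant to $w$. When $\theta=\theta_k$ and $X=X^k$ we write $\tilde w=\mathcal T_kw$. The next lemma is Theorem~5 of O'Connell and Yor (2001) together with Dufresne's identity, with time reversed; see also Sepp\"al\"ainen and Valk\'o (2010, Lemma~3.2 and Theorem~3.3).

\begin{lemma}[O'Connell and Yor]\label{lem:OY}
Let $X$ and $w-w(0)$ be independent two-sided Brownian motions with unit variance and drifts $0$ and $-a$, where $\theta+\frac12+a>0$. Then $\tilde w-\tilde w(0)$ is a two-sided Brownian motion with drift $-a$. For each $s$, the variable $\theta e^{w(s)-\tilde w(s)}$ has the $\mathrm{Gamma}(\theta+\frac12+a)$ law with unit scale, and is independent of $(\tilde w(t)-\tilde w(s))_{t\ge s}$.
\end{lemma}

Comparison with this stationary regime, as in Janjigian (2015), gives moment bounds that do not depend on the dimension. They are proved in Appendix~\ref{app:A}.

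\begin{lemma}\label{lem:mom}
\emph{(a)} If $p>0$ and $\theta_i+\frac12+a>0$ for $j\le i\le k$, then
\[
\EV_\infty\big[Z_{0,t}(j,k)^p\big]\le e^{(pa+p^2/2)t}\prod_{i=j}^{k-1}\frac{\theta_i^p\,\Gamma(\theta_i+\frac12+a)}{\Gamma(\theta_i+\frac12+a+p)}.
\]
\emph{(b)} There is $\beta>1$, depending only on $\Theta$, such that $V(r)\triangleq\sum_k\beta^k\sqrt{r_k}$ satisfies
\[
\EV_\infty V(rZ_{0,t})\le Ke^{-ct}\,V(r).
\]
\end{lemma}

The function $V$ is subadditive, and $\sqrt{|r|}\le V(r)$. In particular $\EV_\infty\sqrt{\Lambda^0_t}\le Ke^{-ct}$. We shall also need to average over time up to an arbitrary stopping time.

\begin{lemma}\label{lem:avg}
Let $T$ be any procedure and $n\ge0$ an integer.

\noindent\emph{(a)} If $\zeta_t\ge0$ is a fixed functional of the increments of $X$ on $[t-n,t]$, then
\[
\EV_\infty\int_0^T\zeta_t\,dt\le(\EV_\infty T+n)\,\EV_\infty\zeta_0.
\]
\emph{(b)} $\displaystyle\EV_\infty\int_0^TV\Big(\int_{-\infty}^{t-n}Z_{s,t}(1,\cdot)\,ds\Big)dt\le Ke^{-cn}(1+\EV_\infty T)$.
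\end{lemma}
\begin{proof}
For (a), bound $\ind{T>t}$ by $\ind{T>t-n}$, which is independent of $\zeta_t$.

For (b), let $b_u\triangleq\int_{u-1}^uZ_{s,u}(1,\cdot)\,ds$. The $k$th coordinate of $b_u$ has mean at most $\Pr(S_1\ge k)\le\Theta^{k-1}/(k-1)!$, so $\EV_\infty V(b_u)\le K$. The integrand is at most $\sum_{i\ge n}V(b_{t-i}Z_{t-i,t})$. The $i$th term depends on the increments on $[t-i-1,t]$, and its mean is at most $Ke^{-ci}$ by Lemma~\ref{lem:mom}(b). Apply (a) to each term and sum.
\end{proof}

\section{The Quasi-Stationary Procedure and the Minimax Delay}\label{sec:main}

We first obtain two exact results about the model and construct the procedure. We then let $\gamma\to\infty$.

\subsection{Exact Results}

Call $(W_s-|s|/2)_{s\in\mathbb R}$ a \emph{wedge process} when $W$ is a two-sided standard Brownian motion. This is the log-likelihood ratio process of the change-point for a motionless source (Ibragimov and Has'minskii, 1981, Chapter~VII). The next lemma shows that passage of the source through one sensor preserves this law.

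\begin{lemma}\label{lem:planted}
Let $\tau$ be exponential with rate $\theta$, let $B$ be a two-sided standard Brownian motion, and let $v$ be a wedge process, all independent. In~\eqref{eq:transform} take $X_t=B_t+(t^+\wedge\tau)$ and $w(t)=v(t-\tau)$. Then $\tilde w-\tilde w(0)$ is a wedge process, and $\EV\tilde w(0)=\kappa(\theta)$.
\end{lemma}
\begin{proof}
Let $\mathbb Q$ be the law under which $X$ is driftless and $w-w(0)$ is an independent wedge process. Given $\tau$, the true law of this pair adds a unit drift to both components on $[0,\tau]$. Its density with respect to $\mathbb Q$ is therefore $\exp\{X_\tau-\tau/2+w(\tau)-w(0)\}$. Averaging over $\tau$ shows that the unconditional density is
\[
e^{\tilde w(0)-w(0)}=\theta/G,\qquad\text{where }G\triangleq\theta e^{w(0)-\tilde w(0)}.
\]

Consider three objects: the variable $G$, the process $(\tilde w(t)-\tilde w(0))_{t\ge0}$, and the increments of $(X,w)$ on $(-\infty,0]$. The first two depend only on the increments on $[0,\infty)$. By Lemma~\ref{lem:OY} with $a=\frac12$, the three objects are independent under $\mathbb Q$, the first is $\mathrm{Gamma}(\theta+1)$, and the second is a Brownian motion with drift $-\frac12$. Reweighting by $\theta/G$ makes $G$ a $\mathrm{Gamma}(\theta)$ variable and changes nothing else.

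Splitting the integral~\eqref{eq:transform} at $t=0$ shows that $(\tilde w(s)-\tilde w(0))_{s\le0}$ is a function of the first and third objects. On the negative half-line $w$ has drift $+\frac12$. Hence these two objects now have exactly the joint law they have in Lemma~\ref{lem:OY} with $a=-\frac12$. So $\tilde w$ is a Brownian motion with drift $+\frac12$ on the negative half-line, independent of its increments on the positive one. This proves the first claim.

Finally, $\tilde w(0)=v(-\tau)+\log\theta-\log G$ has mean $-1/(2\theta)+\log\theta-\psi(\theta)$.
\end{proof}

Let $\ell_t(s)\triangleq\Lambda^s_t/\Lambda^0_t$ for $t\ge s^+$. Under $\Pr_0$ this is a positive martingale with mean one, so it has a limit $\ell_\infty(s)$. Let $\rho_t(s)$ be the probability that two independent copies of the chain, started from sensor~1 at times $0$ and $s$, never occupy the same sensor during $[s^+,t]$. The following lemma is proved in Appendix~\ref{app:B}.

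\begin{lemma}\label{lem:couple}
For every array, $\EV_0\sqrt{|\ell_\infty(s)-\ell_t(s)|}\le\sqrt{2\rho_t(s)}$, and $\rho_t(s)\downarrow0$ as $t\to\infty$. For each $n$, $\int_{-n}^n\rho_t(s)^{1/3}ds\to0$ uniformly over arrays.
\end{lemma}

\begin{theorem}\label{thm:inv}
For every array, $(\log\ell_\infty(s))_{s\in\mathbb R}$ has under $\Pr_0$ the finite-dimensional distributions of a wedge process.
\end{theorem}
\begin{proof}
Suppose first that $N<\infty$. Let $0=\sigma_1<\cdots<\sigma_N$ be the times at which the source enters the sensors. Define
\[
w_N(t)\triangleq t/2-X^N_t,\qquad w_k\triangleq\mathcal T_kw_{k+1}\ \ (k<N),\qquad v_k\triangleq w_k(\sigma_k+\cdot)-w_k(\sigma_k).
\]
We claim that $v_k$ is a wedge process independent of $\mathcal G_k\triangleq\sigma(\sigma_1,\ldots,\sigma_k,B^1,\ldots,B^{k-1})$. For $k=N$ this follows from $X^N_t=B^N_t+(t-\sigma_N)^+$. If it holds for $k+1$, then Lemma~\ref{lem:planted} applies conditionally on $\mathcal G_k$, with the time origin at $\sigma_k$, $\tau=\sigma_{k+1}-\sigma_k$ and $v=v_{k+1}$. This gives the claim for $k$, and also
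\begin{equation}\label{eq:step}
\EV_0[w_k(\sigma_k)-w_{k+1}(\sigma_{k+1})]=\kappa(\theta_k).
\end{equation}

Writing out the iterated integrals shows that $Z_{s,t}(1,N)e^{w_N(t)}\uparrow e^{w_1(s)}$ as $t\to\infty$. Let $\Pr^*$ be the law under which $X^N$ has unit drift on $[0,\infty)$ and there is no other drift. Under $\Pr^*$ the process $\sum_{k<N}Z_{s,t}(1,k)$ is a nonnegative supermartingale and $w_N(t)\to-\infty$. Hence $\Lambda^s_te^{w_N(t)}\to e^{w_1(s)}$ almost surely. The same holds under $\Pr_0$, which is a mixture of Cameron--Martin shifts of $\Pr^*$. Thus $\log\ell_\infty(s)=w_1(s)-w_1(0)=v_1(s)$.

Now let $N=\infty$, and fix finitely many values of $s$. For fixed $t$, the joint law of the $\ell_t(s)$ in the array truncated at $n$ converges, as $n\to\infty$, to their joint law in the full array, because the likelihood ratios converge in $L^2(\Pr_\infty)$. Truncation does not increase $\rho_t(s)$. By Lemma~\ref{lem:couple}, $\ell_t(s)\to\ell_\infty(s)$ in probability uniformly in $n$, so the two limits can be interchanged.
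\end{proof}

We record three consequences. First, by Dufresne's identity, $U\triangleq\int_{\mathbb R}\ell_\infty(s)\,ds$ has the law of $2/G_1+2/G_2$, with $G_1,G_2$ independent standard exponentials. Each summand has the stationary Fr\'echet law of the scalar SR diffusion. Therefore
\begin{equation}\label{eq:c0}
c_0\triangleq\EV_0\log U=\log2+\psi(2)-2\psi(1)=\log2+1+\Eu.
\end{equation}
Second, $\EV_0\ell_\infty(s)=1$, and so
\begin{equation}\label{eq:closed}
\ell_t(s)=\EV_0[\ell_\infty(s)\mid\F_t],\qquad\text{while}\qquad\EV_0\big[\ell_\infty(s)^2\big]=\EV_0\big[\ell_\infty(s)^{-1}\big]=e^{|s|}.
\end{equation}
Third, H\"older's inequality and Lemma~\ref{lem:couple} give $\EV_0|\ell_\infty(s)-\ell_t(s)|\le(2e^{|s|}\rho_t(s))^{1/3}$. Put $U_n\triangleq\int_{-n}^n\ell_\infty(s)\,ds$. By Doob's inequality, as $t\to\infty$,
\begin{equation}\label{eq:omega}
\omega_{n,t}\triangleq\sup_{u\ge t}\Big|\int_{-n}^n\ell_u(s)\,ds-U_n\Big|\to0\quad\text{in $\Pr_0$-probability, uniformly over arrays.}
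\end{equation}

The next theorem plays the role of Wald's identity: it converts information into time. We write $H$ for Shannon entropy.

\begin{theorem}\label{thm:wald}
Let $N<\infty$ and $D_k\triangleq\sum_{j=k}^{N-1}\delta(\theta_j)$. Then
\begin{equation}\label{eq:total}
\frac12\,\EV_0\int_0^\infty\big(1-\|\pi^0_t\|^2\big)\,dt=D_1,
\end{equation}
and for every bounded procedure $T$,
\begin{equation}\label{eq:wald}
0\le\EV_0\log\Lambda^0_T-\tfrac12\EV_0T+D_1-\EV_0D_{S_T}\le H(S_T).
\end{equation}
\end{theorem}
\begin{proof}
Let $\mathcal I(\lambda)$ be the left side of~\eqref{eq:total} when $S_0$ has law $\lambda$. The mutual information between the path $S$ and the observations on $[0,t]$ is $t/2$ minus the expected log-likelihood ratio (cf.\ Duncan, 1970). By~\eqref{eq:innov}, which holds for any initial law, $\mathcal I(\lambda)$ is thus the mutual information between $S$ and the whole record.

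Let $S_0=1$. Given $S$, the log-density of the record with respect to $\Pr^*$ is $\int_0^{\sigma_N}dX^{S_u}_u-\sigma_N/2+w_N(\sigma_N)$, which has conditional mean $\sigma_N$. The unconditional log-density is $w_1(0)$. By~\eqref{eq:step} and $\EV_0w_N(\sigma_N)=\frac12\EV_0\sigma_N$, the mutual information is
\[
\EV_0\sigma_N-\EV_0w_1(0)=\sum_{k<N}\Big[\frac1{2\theta_k}-\kappa(\theta_k)\Big]=D_1.
\]
This proves~\eqref{eq:total}. Likewise the mutual information is $D_k$ when $S_0=k$. The chain rule now gives
\[
0\le\mathcal I(\lambda)-\sum_k\lambda_kD_k\le H(\lambda),
\]
the middle term being the mutual information between $S_0$ and the record. Given $\F_T$, the model starts afresh with initial law $\pi^0_T$. Hence $D_1=\frac12\EV_0T-\EV_0\log\Lambda^0_T+\EV_0\mathcal I(\pi^0_T)$. Since $\EV_0H(\pi_T^0)\le H(S_T)$, inequality~\eqref{eq:wald} follows.
\end{proof}

Inequality~\eqref{eq:wald} applies equally to $T-\nu$ under $\Pr_\nu(\,\cdot\mid T>\nu)$, with $\F_\nu$ serving as the initial randomization.

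We now construct the procedure. The fixed-point map in the proof is adapted from Ferrari et al.\ (1995), with the threshold allowed to vary so that the false alarm constraint is met exactly.

\begin{theorem}\label{thm:qsd}
There is $\gamma_0$, depending only on $\Theta$, with the following property. For every array and every $\gamma\ge\gamma_0$, there are a threshold $A\in[\gamma,\gamma+K\sqrt\gamma]$ and a probability measure $Q$ on $\{r\in E\colon|r|<A\}$ such that, when $r$ is drawn from $Q$,
\begin{equation}\label{eq:qsd}
\Pr_\infty(\bR^r_t\in\cdot\,,\ \St_A^r>t)=e^{-t/\gamma}\,Q(\cdot),\qquad t\ge0.
\end{equation}
\end{theorem}
\begin{proof}
The function $V$ is lower semicontinuous on $E$ and has compact sublevel sets. So the set $\mathcal P$ of probability measures with $\int V\,dQ\le L$ is convex and weakly compact. For $Q\in\mathcal P$, let $A(Q)$ solve $\int(A-|r|)^+Q(dr)=\gamma$. The left side is weakly continuous in $Q$ and strictly increasing in $A$ where positive, so $A(Q)$ is unique and continuous. Define $\Psi Q$ by
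\[
\int f\,d(\Psi Q)\triangleq\frac1\gamma\int Q(dr)\,\EV_\infty\int_0^{\St^r_{A(Q)}}f(\bR_t^r)\,dt.
\]
By~\eqref{eq:arl} this is a probability measure. Lemmas~\ref{lem:mom}(b) and~\ref{lem:avg}(b) give $\int V\,d(\Psi Q)\le K(L+1+\gamma)/\gamma$. With this $K$, take $L=4K$ and $\gamma_0=\max(1,2K)$. Then $\Psi$ maps $\mathcal P$ into itself.

Both $\St^r_A$ and $\St^{r'}_{A'}$ lie between $\St^{r\vee r'}_{A\wedge A'}$ and $\St^{r\wedge r'}_{A\vee A'}$. Hence~\eqref{eq:arl} gives $\EV_\infty|\St^r_A-\St^{r'}_{A'}|\le|A-A'|+|r-r'|$. Also $\EV_\infty|\bR_t^r-\bR_t^{r'}|\le|r-r'|$. For bounded continuous $f$, the inner expectation above is therefore jointly continuous in $(r,A)$, and it is bounded by $A\sup|f|$. So $\Psi$ is continuous, and it has a fixed point $Q$ by the Schauder--Tychonoff theorem.

Let $A=A(Q)$, and let $(P_t)$ be the semigroup of $\bR$ killed at $\St_A$. From $Q=\gamma^{-1}\int_0^\infty QP_u\,du$ we get $QP_t=\gamma^{-1}\int_t^\infty QP_u\,du$, which implies~\eqref{eq:qsd}. Finally, $Q$ is carried by $\{|r|<A\}$, so $0\le A-\gamma=\int|r|\,dQ\le L\sqrt A$.
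\end{proof}

Let $T_\gamma$ denote $\St_A^r$ with $r$ drawn from $Q$. Under $\Pr_\infty$ it is exponential with mean $\gamma$. Given $T_\gamma>\nu$, the statistic at time $\nu$ has law $Q$. So the conditional delays in $\J(T_\gamma)$ and $\K(T_\gamma)$ do not depend on $\nu$.

\subsection{Asymptotic Analysis}

As in the scalar case, we bound the worst delay by an average over $\nu$. For a bounded procedure $T$ with $m\triangleq\EV_\infty T\ge1$, define the probability measure
\[
\M[\,\cdot\,]\triangleq\frac1m\int_0^\infty\EV_\nu[\,\cdot\,;\,T>\nu]\,d\nu,
\]
under which $\nu$ is random. If $f$ is $\F_T$-measurable and does not depend on $\nu$, a change of measure gives
\begin{equation}\label{eq:M}
\M[f]=m^{-1}\EV_\infty[R_Tf].
\end{equation}
Let $\Xi\triangleq\int_{-1}^T\Lambda^s_T\,ds/\Lambda^\nu_T$. The next lemma transfers Theorem~\ref{thm:inv} from the infinite record to the record available at an arbitrary alarm.

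\begin{lemma}\label{lem:key}
We have $\M[\sqrt\Xi\,]\le K$. Moreover, as $m\to\infty$, uniformly over arrays and bounded procedures,
\begin{equation}\label{eq:key}
\M[\log\Lambda_T^\nu]=m^{-1}\EV_\infty[R_T\log R_T]-c_0+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $b\triangleq\int_{-1}^0\Lambda_T^s\,ds$, so that $\EV_\infty b=1$. By~\eqref{eq:M},
\[
\M[\log\Lambda_T^\nu]+\M[\log\Xi]=m^{-1}\EV_\infty[R_T\log(R_T+b)].
\]
The right side is within $1/m$ of $m^{-1}\EV_\infty[R_T\log R_T]$. So~\eqref{eq:key} reduces to $\M[\log\Xi]\to c_0$.

\emph{Step 1: averaging.} Let $\phi$ be a functional of the increments of $X$ on $[-n,\infty)$, and let $\phi^\nu$ be the same functional with the time origin moved to $\nu$. Then $\EV_\nu[\phi^\nu\mid\F_\nu]$ is a fixed functional of the increments on $[\nu-n,\nu]$. Lemma~\ref{lem:avg}(a) gives
\begin{equation}\label{eq:F1}
\M[\phi^\nu]\le\Big(1+\frac nm\Big)\EV_0\phi\ \text{ if }\phi\ge0,\qquad
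\big|\M[\phi^\nu]-\EV_0\phi\big|\le\frac{2n}m\ \text{ if }|\phi|\le1,
\end{equation}
the second bound being the first applied to $1\pm\phi$. By the Cauchy--Schwarz inequality,
\[
\Pr_\nu(\nu<T\le\nu+t)^2\le e^t\,\Pr_\infty(T>\nu)\,\Pr_\infty(\nu<T\le\nu+t).
\]
A second application, to the integral over $\nu$, gives the first of the bounds
\begin{equation}\label{eq:F2}
\M(T\le\nu+t)\le\sqrt{te^t/m},\qquad\M(\nu<n)\le n/m.
\end{equation}
The second is immediate.

\emph{Step 2: the upper tail.} For integers $n\ge0$ put
\[
\Xi_n^-\triangleq\int_{-\infty}^{\nu-n}\frac{\Lambda^s_T}{\Lambda_T^\nu}\,ds,\qquad
\Xi_n^+\triangleq\int_{\nu+n}^\infty\ind{s<T}\frac{\Lambda^s_T}{\Lambda^\nu_T}\,ds.
\]
On $\{T>\nu\}$ we have $\EV_\nu[\Xi_n^-\mid\F_\nu]=\int_{-\infty}^{\nu-n}\Lambda_\nu^s\,ds$. Jensen's inequality and Lemma~\ref{lem:avg}(b) then give $\M[(\Xi_n^-)^{1/2}]\le Ke^{-cn}$.

The part of $\Xi_n^+$ that comes from $[\nu+i,\nu+i+1]$ has conditional $\Pr_\nu$-mean at most $1/\Lambda^\nu_{\nu+i}$ given $\F_{\nu+i}$. Hence
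\[
\M\big[(\Xi_n^+)^{1/2}\big]\le\sum_{i\ge n}\EV_0\big[(\Lambda^0_i)^{-1/2}\big]=\sum_{i\ge n}\EV_\infty\sqrt{\Lambda_i^0}\le Ke^{-cn}.
\]
Since $\Xi\le\Xi_0^-+\Xi_0^+$, we obtain $\M[\sqrt\Xi\,]\le K$.

\emph{Step 3: the lower tail.} We have $\Xi\ge\phi^\nu$ with $\phi\triangleq\inf_{u\ge0}\int_{-1}^0\ell_u(s)\,ds$. By~\eqref{eq:closed}, the reciprocal of $\int_{-1}^0\ell_u(s)\,ds$ is a $\Pr_0$-submartingale with mean at most $e$. Doob's inequality and~\eqref{eq:F1} give $\M(\Xi<y)\le2ey$ for all $y>0$.

\emph{Step 4: convergence.} Let $t\ge n$. On $\{\nu\ge n,\ T>\nu+t\}$,
\[
|\Xi-U_n^\nu|\le\omega_{n,t}^\nu+\Xi_n^-+\Xi_n^+.
\]
Let $f$ be $1$-Lipschitz with $|f|\le1$, and let $m\ge n$. By~\eqref{eq:F1},~\eqref{eq:F2} and Step~2,
\[
\big|\M[f(\Xi)]-\EV_0f(U_n)\big|\le\frac{4n}m+2\sqrt{\frac{te^t}{m}}+2\,\EV_0[2\wedge\omega_{n,t}]+Ke^{-cn}.
\]
Let $m\to\infty$, then $t\to\infty$ using~\eqref{eq:omega}, and then $n\to\infty$. The laws of $U_n$ and $U$ do not depend on the array. So the law of $\Xi$ under $\M$ converges to that of $U$, uniformly. Steps~2 and~3 make $\log\Xi$ uniformly integrable, and~\eqref{eq:c0} completes the proof.
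\end{proof}

\begin{theorem}\label{thm:K}
Fix $\mu\ne0$ and $\bar q<\infty$. As $\gamma\to\infty$, uniformly over all sequences of rates in $[0,\bar q]$, with $N$ finite or infinite, both $\K^*(\gamma)$ and $\K(T_\gamma)$ equal
\[
\log\frac{\mu^2\gamma}2-1-\Eu+o(1).
\]
\end{theorem}
\begin{proof}
Replacing $T$ by $T\wedge n$ increases neither $\K$ nor $\J$. For lower bounds it therefore suffices to consider bounded $T$ with $m\ge\gamma-1$. By~\eqref{eq:innov}, Lemma~\ref{lem:key}, Jensen's inequality and~\eqref{eq:arl},
\begin{equation}\label{eq:lower}
\K(T)\ge\M[\log\Lambda^\nu_T]\ge\log m-c_0+o(1)\ge\log\gamma-c_0+o(1).
\end{equation}

For $T=T_\gamma\wedge n$ we have $R_T\le A$, so $\M[\log\Lambda^\nu_T]\le\log A-c_0+o(1)$ for all large $n$. By~\eqref{eq:innov} and monotone convergence, the left side tends, as $n\to\infty$, to an average over $\nu$ of the conditional delays of $T_\gamma$. All of these equal $\K(T_\gamma)$. Finally, $\log A=\log\gamma+o(1)$ by Theorem~\ref{thm:qsd}.
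\end{proof}

We can now prove the main result, which concerns Pollak's own criterion.

\begin{theorem}\label{thm:J}
Fix $\mu\neq0$, $0<\underline q\le\bar q<\infty$ and $\eta\in(0,1)$. Consider finite $N$ and rates $q_1,\ldots,q_{N-1}\in[\underline q,\bar q]$ such that
\begin{equation}\label{eq:range}
\sum_{k<N}\kappa(q_k/\mu^2)\le(1-\eta)\log(\mu^2\gamma).
\end{equation}
As $\gamma\to\infty$, uniformly over such $N$ and rates, both $\J^*(\gamma)$ and $\J(T_\gamma)$ equal
\begin{equation}\label{eq:main}
\frac2{\mu^2}\Big\{\log\frac{\mu^2\gamma}2-1-\Eu+\sum_{k<N}\Big[\psi\Big(1+\frac{q_k}{\mu^2}\Big)-\log\frac{q_k}{\mu^2}\Big]\Big\}+o(1).
\end{equation}
In particular, this holds for every fixed $N<\infty$ and all fixed positive $q_1,\ldots,q_{N-1}$.
\end{theorem}
\begin{proof}
The left inequality in~\eqref{eq:wald} and monotone convergence give $\frac12\J(T)\le\K(T)+D_1$ for every procedure. The upper bound for $\J(T_\gamma)$ thus follows from Theorem~\ref{thm:K}.

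For the lower bound, let $T$ be bounded with $m\ge\gamma-1$. Let $\alpha\triangleq\M(S_{T-\nu}<N)$ be the probability that the alarm comes while the source is still moving. Average the right inequality in~\eqref{eq:wald} over $\nu$, and use the concavity of entropy. This gives
\[
\tfrac12\J(T)\ge\M[\log\Lambda_T^\nu]+D_1-\alpha(D_1+\log N)+\alpha\log\alpha+(1-\alpha)\log(1-\alpha).
\]
By~\eqref{eq:range}, $N$ and $D_1$ are $O(\log\gamma)$. In view of~\eqref{eq:lower}, it remains to show that $\alpha$ decays like a power of $\gamma$. We may assume $N\ge2$.

Let $x\triangleq\gamma^{1-\eta/2}$ and $\tau\triangleq\inf\{t\colon\Lambda_t^0\ge x\}$. Then
\[
\alpha\le\M(\Lambda^\nu_T<x)+\Pr_0(\tau<\sigma_N).
\]
Since $\Lambda_T^\nu\ge R_T/\Xi$, formula~\eqref{eq:M} and Lemma~\ref{lem:key} bound the first term by
\[
\M(R_T\le\gamma^{1-\eta/4})+\M(\Xi>\gamma^{\eta/4})\le\gamma^{1-\eta/4}/m+K\gamma^{-\eta/8}.
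\]

For the second term, put $Y\triangleq\theta_{N-1}\int_0^\infty Z_{0,t}(1,N-1)\,dt$. A chain started below $N$ spends mean time $1/\theta_{N-1}$ at $N-1$, so $\sum_{k<N}Z_{0,t}(1,k)\le\EV_\infty[Y\mid\F_t]$. Let $p=1+\varepsilon$. Using H\"older's inequality and $\Pr_\infty(\tau<\infty)\le1/x$, we get
\[
\Pr_0(\tau<\sigma_N)=\EV_\infty\Big[\sum_{k<N}Z_{0,\tau}(1,k);\,\tau<\infty\Big]\le\EV_\infty[Y;\,\tau<\infty]\le\|Y\|_{L^p}\,x^{-\varepsilon/p}.
\]
Apply Lemma~\ref{lem:mom}(a) with $a=-p/2-\varepsilon^2$ and $\varepsilon$ small. The logarithm of the $i$th factor there is
\[
p\log\theta_i+\log\Gamma(\theta_i-\tfrac\varepsilon2-\varepsilon^2)-\log\Gamma(\theta_i+1+\tfrac\varepsilon2-\varepsilon^2)=\varepsilon\,\kappa(\theta_i)+O(\varepsilon^2),
\]
uniformly over the permitted rates. Fix $\varepsilon>0$ so small that this is at most $(1+\eta/4)\,\varepsilon\,\kappa(\theta_i)$. Then~\eqref{eq:range} gives $\|Z_{0,t}(1,N-1)\|_{L^p}\le e^{-\varepsilon^2t}\gamma^{(1-3\eta/4)\varepsilon/p}$. By Minkowski's inequality,
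\[
\Pr_0(\tau<\sigma_N)\le\Theta\,\varepsilon^{-2}\gamma^{-\eta\varepsilon/(4p)}.\qedhere
\]
\end{proof}

Our last theorem deals with arrays that are too long for~\eqref{eq:range}.

\begin{theorem}\label{thm:endless}
Fix $\mu\neq0$ and $q>0$. Let $q_k=q$ for all $k<N$, and put
\[
I\triangleq q\,\kappa(q/\mu^2)=q\Big[\log\frac q{\mu^2}-\psi\Big(\frac q{\mu^2}\Big)\Big]-\frac{\mu^2}2.
\]
As $\gamma\to\infty$, uniformly in $N\le\infty$,
\begin{equation}\label{eq:endless}
I\,\J(T_\gamma)\le\log\frac{\mu^2\gamma}2-1-\Eu+o(1).
\end{equation}
If $N=\infty$, then also $I\,\J^*(\gamma)\ge\log\gamma-\log\log\gamma-O(1)$.
\end{theorem}
\begin{proof}
A random positive integer with mean $y$ has entropy at most $1+\log y$. So for $N<\infty$ and bounded $T$, inequality~\eqref{eq:wald} yields
\[
0\le\EV_0\log\Lambda_T^0-\tfrac12\EV_0T+\delta(\theta)\,(\EV_0S_T-1)\le1+\log\EV_0S_T.
\]
This extends to $N=\infty$ by truncating the array at $n\to\infty$. Indeed, $\EV_0\log\Lambda^0_T=\EV_\infty[\Lambda^0_T\log\Lambda^0_T]$ converges because $\Lambda_T^0$ converges in $L^2(\Pr_\infty)$. The other terms converge because the two models coincide until $S$ passes $n$.

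Now $\EV_0S_T-1\le\theta\,\EV_0T$, with equality if $N=\infty$, and $\frac12-\theta\delta(\theta)=I$. Apply this conditionally on $T>\nu$, and remove the boundedness of $T$ by monotone convergence. For every procedure we obtain $I\J(T)\le\K(T)$ and, if $N=\infty$,
\[
\K(T)\le I\J(T)+1+\log\big(1+\theta\J(T)\big).
\]
Both claims now follow from Theorem~\ref{thm:K}.
\end{proof}

It follows that $1-\eta$ in~\eqref{eq:range} cannot be replaced by $1+\eta$. Take $\mu=1$ and equal rates with $(N-1)\kappa(\theta)\sim(1+\eta)\log\gamma$. Then~\eqref{eq:main} exceeds the bound on $\J(T_\gamma)$ given by~\eqref{eq:endless} by $(2\eta\,\delta(\theta)/\kappa(\theta)+o(1))\log\gamma$.

\section{Concluding Remarks}\label{sec:concl}

For a source that comes to rest, formula~\eqref{eq:main} gives the price of not knowing its path. Each sensor crossed adds $(2/\mu^2)\,\delta(q_k/\mu^2)$ to the delay, whatever the other rates are and in whatever order they come. This is always less than the mean time $1/q_k$ spent at the sensor. It is close to $1/q_k$ for a fast source and only logarithmic in $1/q_k$ for a slow one. For a source that never rests, the information number $I$ tends to $\mu^2/2$ as $q\to0$ and behaves like $\mu^4/(12q)$ as $q\to\infty$.

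The exact results use equal signal strengths, exponential sojourn times and one-way motion. For $N\ge2$ we have shown that a suitable quasi-stationary distribution exists, but we have neither proved it unique nor found it in closed form. For $N=\infty$, order-three minimaxity is proved only for $\K$, and the constant term of $\J^*(\gamma)$ is not determined here.

\appendix

\section{Proof of Lemma~\ref{lem:mom}}\label{app:A}

(a) If $\theta_i=0$ for some $j\le i<k$, then $Z_{0,t}(j,k)=0$. The case $\theta_k=0$ follows by monotone convergence as $\theta_k\downarrow0$. So assume that $\theta_j,\ldots,\theta_k$ are positive.

Work under $\Pr_\infty$. Let $w_{k+1}$ be an independent two-sided Brownian motion with drift $-a$, and put $w_i\triangleq\mathcal T_iw_{i+1}$ for $i=k,\ldots,j$. In the iterated integral for $e^{w_j(0)}$, keep only the paths that are at sensor $k$ at time $t$. This gives $e^{w_j(0)}\ge Z_{0,t}(j,k)\,e^{w_k(t)}$, that is,
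\[
e^{w_j(0)-w_j(t)}\ge Z_{0,t}(j,k)\prod_{i=j}^{k-1}\frac{G_i}{\theta_i},\qquad G_i\triangleq\theta_ie^{w_{i+1}(t)-w_i(t)}.
\]
By Lemma~\ref{lem:OY}, the exponent on the left is normal with mean $at$ and variance $t$, and $G_i$ is $\mathrm{Gamma}(\theta_i+\frac12+a)$. Moreover, $G_i$ is independent of the increments of $w_i$ after $t$, which together with $X^j,\ldots,X^{i-1}$ determine $G_j,\ldots,G_{i-1}$. So the $G_i$ are independent. They depend only on increments after $t$, so they are also independent of $Z_{0,t}(j,k)$. Taking $p$th moments proves (a).

(b) Take $p=\frac12$. For $a=-\frac14$ the factor in (a) is $g(\theta)\triangleq\sqrt\theta\,\Gamma(\theta+\frac14)/\Gamma(\theta+\frac34)$. We have $g(0)=0$ and $g(\theta)\to1$ as $\theta\to\infty$, while for $\theta>0$,
\[
\frac{g(\theta+1)^2}{g(\theta)^2}=\frac{(\theta+1)(\theta+\frac14)^2}{\theta(\theta+\frac34)^2}=1+\frac1{16\,\theta(\theta+\frac34)^2}>1.
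\]
Hence $g<1$ everywhere. By continuity and compactness, there are $a\in(-\frac12,-\frac14)$ and $\beta>1$ for which the factor is at most $\beta^{-2}$ on $[0,\Theta]$. With $c=-(a/2+1/8)>0$ we get $\EV_\infty\sqrt{Z_{0,t}(j,k)}\le e^{-ct}\beta^{-2(k-j)}$. Therefore
\[
\EV_\infty V(rZ_{0,t})\le e^{-ct}\sum_j\sqrt{r_j}\sum_{k\ge j}\beta^{k-2(k-j)}=\frac{\beta}{\beta-1}\,e^{-ct}\,V(r).
\]

\section{Proof of Lemma~\ref{lem:couple}}\label{app:B}

Let $z\triangleq Z_{0,t}(1,\cdot)$, $z'\triangleq Z_{s,t}(1,\cdot)$ and $\Delta\triangleq\sum_{j,k}|z'_jz_k-z_jz'_k|$. For $u\ge t$, let $y_j$ be the $j$th row sum of $Z_{t,u}$. Under $\Pr_\infty$ it has mean one and is independent of $\F_t$. Since
\[
\Lambda^s_u\Lambda^0_t-\Lambda^0_u\Lambda^s_t=\sum_{j,k}(z'_jz_k-z_jz'_k)\,y_j,
\]
a change of measure gives $\EV_0\big[|\ell_u(s)-\ell_t(s)|\bigm|\F_t\big]\le\Delta/(\Lambda^0_t)^2$. By Fatou's lemma and Jensen's inequality,
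\[
\EV_0\sqrt{|\ell_\infty(s)-\ell_t(s)|}\le\EV_0\big[\sqrt\Delta/\Lambda_t^0\big]=\EV_\infty\sqrt\Delta\le\sqrt{\EV_\infty\Delta}.
\]

We bound $\EV_\infty\Delta$ by the switching argument of Karlin and McGregor (1959). The product $z'_jz_k$ is an average over pairs of independent paths. If the two paths meet, exchanging their parts after the first meeting preserves their joint law and the product of their weights, and it interchanges the endpoints. Such pairs therefore cancel in $z_j'z_k-z_jz_k'$. If the paths do not meet, their weights involve disjoint increments of the noise, so the product of the weights has $\Pr_\infty$-mean one. Hence $\EV_\infty\Delta\le2\rho_t(s)$.

Next we show that the two chains meet almost surely. If $N<\infty$, they meet at $N$ at the latest. If $N=\infty$, the difference of their entry times to sensor $k$ is $s+\sum_{i<k}(\xi_i'-\xi_i)/\theta_i$, where the $\xi_i$ and $\xi_i'$ are independent standard exponentials. As $\theta_i\le\Theta$, the summands are almost surely unbounded, and hence so are the sums. By symmetry and the zero--one law, the sums are unbounded in both directions. So one chain overtakes the other, and to do so it must meet it. Thus $\rho_t(s)\downarrow0$.

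Finally, $\rho_t(s)$ is a continuous function of the array in the product topology of $[0,\Theta]^{\mathbb N}$. Indeed, up to an error bounded by a Poisson tail, it depends on finitely many rates, and it does so continuously. For $t\ge n$, the functions $\int_{-n}^n\rho_t(s)^{1/3}ds$ are therefore continuous on a compact space and decrease to zero. By Dini's theorem the convergence is uniform.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace*{-1.5em}Agaskar, A. and Lu, Y. M. (2015). Optimal detection of random walks on graphs: performance analysis via statistical physics, arXiv:1504.06924.

Arias-Castro, E., Cand\`es, E. J., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze, \emph{Annals of Statistics} 36: 1726--1757.

Burnaev, E. V., Feinberg, E. A., and Shiryaev, A. N. (2009). On asymptotic optimality of the second order in the minimax quickest detection problem of drift change for Brownian motion, \emph{Theory of Probability and Its Applications} 53: 519--536.

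Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding, \emph{Scandinavian Actuarial Journal} 1990: 39--79.

Duncan, T. E. (1970). On the calculation of mutual information, \emph{SIAM Journal on Applied Mathematics} 19: 215--220.

Feinberg, E. A. and Shiryaev, A. N. (2006). Quickest detection of drift change for Brownian motion in generalized Bayesian and minimax settings, \emph{Statistics \& Decisions} 24: 445--470.

Ferrari, P. A., Kesten, H., Mart\'inez, S., and Picco, P. (1995). Existence of quasi-stationary distributions. A renewal dynamical approach, \emph{Annals of Probability} 23: 501--521.

Fuh, C.-D. (2004). Asymptotic operating characteristics of an optimal change point detection in hidden Markov models, \emph{Annals of Statistics} 32: 2305--2339.

Fuh, C.-D. and Tartakovsky, A. G. (2019). Asymptotic Bayesian theory of quickest change detection for hidden Markov models, \emph{IEEE Transactions on Information Theory} 65: 511--529.

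Gerbino, F., Giachetti, G., Le Doussal, P., and De Luca, A. (2026). Bayesian monitoring of a diffusive particle in one dimension, arXiv:2609.28655.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}, New York: Springer.

Janjigian, C. (2015). Large deviations of the free energy in the O'Connell--Yor polymer, \emph{Journal of Statistical Physics} 160: 1054--1080.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities, \emph{Pacific Journal of Mathematics} 9: 1141--1164.

Kim, S. W. P. and Lamacraft, A. (2025). Planted directed polymer: inferring a random walk from noisy images, \emph{Physical Review E} 111: 024135.

Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes I}, 2nd edition, Berlin: Springer.

Moustakides, G. V. (2004). Optimality of the CUSUM procedure in continuous time, \emph{Annals of Statistics} 32: 302--315.

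O'Connell, N. and Yor, M. (2001). Brownian analogues of Burke's theorem, \emph{Stochastic Processes and Their Applications} 96: 285--304.

Pollak, M. (1985). Optimal detection of a change in distribution, \emph{Annals of Statistics} 13: 206--227.

Polunchenko, A. S. (2017a). On the quasi-stationary distribution of the Shiryaev--Roberts diffusion, \emph{Sequential Analysis} 36: 126--149; arXiv:1606.06658.

Polunchenko, A. S. (2017b). Asymptotic near-minimaxity of the randomized Shiryaev--Roberts--Pollak change-point detection procedure in continuous time, \emph{Theory of Probability and Its Applications} 62; arXiv:1607.03294.

Rovatsos, G., Moustakides, G. V., and Veeravalli, V. V. (2021). Quickest detection of moving anomalies in sensor networks, \emph{IEEE Journal on Selected Areas in Information Theory} 2; arXiv:2007.14475.

Rovatsos, G., Zou, S., and Veeravalli, V. V. (2020). Sequential algorithms for moving anomaly detection in networks, \emph{Sequential Analysis} 39: 6--31.

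Sepp\"al\"ainen, T. and Valk\'o, B. (2010). Bounds for scaling exponents for a 1+1 dimensional directed polymer in a Brownian environment, \emph{ALEA} 7: 451--476; arXiv:1006.4864.

Shiryaev, A. N. (1963). On optimum methods in quickest detection problems, \emph{Theory of Probability and Its Applications} 8: 22--46.

Tajer, A. (2026). Pollak's minimax quickest change detection: non-asymptotic optimality, arXiv:2608.29491.

Tartakovsky, A. G., Pollak, M., and Polunchenko, A. S. (2012). Third-order asymptotic optimality of the generalized Shiryaev--Roberts changepoint detection procedures, \emph{Theory of Probability and Its Applications} 56: 457--484.

Zou, S., Fellouris, G., and Veeravalli, V. V. (2019). Quickest change detection under transient dynamics: theory and asymptotic analysis, \emph{IEEE Transactions on Information Theory} 65: 1397--1412.
\par\endgroup

\end{document}
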